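# Causal Effect Identification under Functional Dependencies and Positivity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a causal effect is identifiable when, besides the causal graph, we know that some variables are functions of their parents and that some given positivity constraints hold. We show that this problem, formulated by Chen and Darwiche (2024a), is undecidable even if every variable is observed. Hence, no calculus for it is both sound and complete. We also give a necessary and sufficient graphical criterion for the case where every constraint conditions only on earlier variables. This case includes all unconditional positivity constraints and the usual overlap assumptions. The criterion allows hidden variables and any set of functional variables, and it can be checked in polynomial time.

## 1 Introduction

Causal effect identification is well understood when the only assumptions are a directed acyclic graph (DAG) and a strictly positive observed distribution. The *do*-calculus (Pearl, 1995) and the Q-decomposition (Tian and Pearl, 2002) then identify every identifiable effect, and the unidentifiable effects are characterized by subgraphs called hedges (Huang and Valtorta, 2006; Shpitser and Pearl, 2006). However, strict positivity is often implausible, and it is impossible when an observed variable is computed from other observed variables. It cannot simply be dropped either (Kivva et al., 2022). Hwang et al. (2024) give weaker positivity conditions that suffice for derivations by the *do*-calculus and the Q-decomposition.

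Chen and Darwiche (2024a) make both kinds of knowledge part of the input. Their problem, called functional identifiability, specifies a set of positivity constraints and a set of variables that are unknown functions of their parents. They show how to remove the functional variables that are hidden, and some of those that are observed. Their reductions leave out functional variables with observed parents that are treatments, are outcomes or occur in a constraint. Moreover, what remains after the reductions is an identification problem under general positivity constraints, for which we know of no complete algorithm even without functional variables. Chen and Darwiche (2024b) consider further kinds of constraints.

In this paper, we show that no complete algorithm for functional identifiability exists. We also give one for the constraints that we call sequential, i.e. those that condition only on earlier variables. To our knowledge, the second result is new already when there are no functional variables.

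The following example shows how the two kinds of knowledge interact. Let $A$ be a medical record, $B$ a risk score, $X_1$ and $X_2$ two treatments, and $Y$ an outcome, with edges

$$A\to B,\quad B\to X_1,\quad A\to X_2,\quad B\to Y,\quad X_1\to Y,\quad X_2\to Y. \tag{1}$$

Assume only that $p(X_1|A)>0$ and $p(X_2|B)>0$. The joint effect of the treatments is not identifiable, because $B$ may be a coin flip that $X_1$ copies. Now suppose that $B$ is known to be a function of $A$. Then $p(x_1,x_2|b)>0$ whenever $p(b)>0$, and the effect is

$$p(y|\hat x_1,\hat x_2)=\sum_b p(y|x_1,x_2,b)\,p(b).$$

We cannot reach this conclusion by first eliminating $B$, since $B$ occurs in a constraint. Our undecidability result says that no algorithm can tell in general whether an adjustment formula like this one has the overlap that it needs.

Section 2 states the problem. Section 3 presents the graphical criterion for sequential constraints. Section 4 proves undecidability for arbitrary constraints, and it can be read independently of Section 3. Section 5 summarizes the results and lists what remains open.

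## 2 Preliminaries

Let $G$ be a DAG over observed nodes $V$ and hidden nodes $U$. We write $Pa(C)$ for the parents of a set $C$, and $Fa(C)=C\cup Pa(C)$. Let $F\subseteq V\cup U$ be the set of *functional* nodes. A *model* gives every node $A$ a finite set of at least two states and a conditional distribution $p(A|Pa(A))$, which takes only the values 0 and 1 if $A\in F$. As in the classical problem, the state spaces are not fixed in advance. For disjoint $X,Y\subseteq V$, the effect $p(y|\hat x)$ is obtained by setting $X=x$, dropping the factors of $X$ from the joint distribution, and marginalizing.

A *positivity constraint* has the form $p(S|Z)>0$, where $S,Z\subseteq V$ are disjoint. It requires that $p(s,z)>0$ for every $s$ and every $z$ with $p(z)>0$. We write $p(S)>0$ when $Z=\emptyset$. Given a finite set $\mathcal C$ of constraints, a model is *admissible* if it satisfies all of them. The effect of $X$ on $Y$ is *identifiable* from $(G,V,F,\mathcal C)$ if any two admissible models with the same observed state spaces and the same $p(V)$ agree on $p(y|\hat x)$ for all $x$ and $y$.

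We call $\mathcal C$ *sequential* if $G$ has a topological order in which $Z$ precedes $S$ for every constraint $p(S|Z)>0$. To test this, add all the edges from $Z$ to $S$ for every constraint and check acyclicity. Any set of unconditional constraints is sequential. So is the assumption that each treatment has positive probability given some of the variables that precede it.

An instance is in *normal form* if every hidden node is a non-functional root and no functional node has a hidden parent. The last two steps of the next proof are due to Chen and Darwiche (2024a).

**Lemma 1.** *Every instance can be put in normal form in polynomial time, without changing $V$, $\mathcal C$ or the identifiability of any effect. Sequential constraints remain sequential.*

*Proof.* We apply three steps. Each preserves the attainable combinations of observed and interventional distributions over $V$.

First, give every non-functional hidden node a new hidden root as a parent, and declare the node functional. The root can hold a random table from parent states to states. Conversely, it can be summed out.

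Second, delete the hidden functional nodes one at a time, joining the parents of each to its children. The deleted function can be substituted into the children. Conversely, the deleted node can store the states of its parents.

Third, declare non-functional every observed node that has a hidden parent. Its random table can be stored in that parent and ignored by the other children.

Every new edge between observed nodes comes from a directed path in $G$, which proves the last claim. ∎

For the rest of this section and in Section 3, the instance is in normal form and $\mathcal C$ is sequential. We fix a corresponding topological order $\prec$ in which the hidden nodes come first. If $S=\{S_1\prec\dots\prec S_k\}$, then $p(S|Z)>0$ is equivalent to the $k$ constraints $p(S_i|Z,S_1,\dots,S_{i-1})>0$. We therefore assume that $S$ is a single node in every constraint.

Let $Dt(Z)$ be the smallest set that contains $Z$ and every functional node whose parents are all in the set (Geiger et al., 1990). It contains no hidden node. If $S\in Dt(Z)$ for some constraint, then no model is admissible and every effect is vacuously identifiable. We exclude this easily detected case.

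The *districts* of $C\subseteq V$ are the connected components of the relation on $C$ of having a common hidden parent. For a configuration $v$ of $V$, let

$$Q[C](v)=\sum_u p(u)\prod_{A\in C}p(a|pa(A)),$$

where the states in the product are read from $(v,u)$. It depends on $v$ only through $Fa(C)\cap V$. If $p(v)>0$, then $Q[C](v)>0$ for every $C$. Write $C_{\preceq B}=\{A\in C:A\preceq B\}$, and similarly $C_{\prec B}$. We use three standard facts (Tian and Pearl, 2002).

- **(Q1)** If $C'$ and $C''$ are disjoint and share no hidden parent, then $Q[C'\cup C'']=Q[C']\,Q[C'']$.
- **(Q2)** If $S\in C$ has no child in $C$, then $Q[C\setminus S]=\sum_s Q[C]$.
- **(Q3)** If $C'$ is a district of $C$ and $p(v)>0$, then
$$Q[C'_{\preceq B}](v)=\prod_{A\in C'_{\preceq B}}\frac{Q[C_{\preceq A}](v)}{Q[C_{\prec A}](v)}.$$

The first two follow from the definition. For the third, apply (Q1) to each ratio and telescope.

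Finally, let $Y^*$ consist of $Y$ and the observed nodes that have a directed path to $Y$ containing no node of $X$. For every $v$ that extends $(x,y^*)$,

$$p(y^*|\hat x)=Q[Y^*](v)=\prod_D Q[D](v), \tag{2}$$

where $D$ ranges over the districts of $Y^*$.

## 3 Identification under Sequential Constraints

Given $H\subseteq V$ and a constraint $p(S|Z)>0$, let $G(H,S,Z)$ be the graph obtained from $G$ by deleting the edges into $V\setminus H$ and the edges out of $Dt(Z)\cup S$. Connectivity in this graph ignores the directions of the edges.

A *barrier* for a district $D$ of $Y^*$ is a set $H$ with $D\subseteq H\subseteq V$ such that

1. every node in $H\setminus D$ has a child in $H$,
2. for every constraint $p(S|Z)>0$ with $S\in H\setminus D$, the node $S$ is connected to $D$ in $G(H,S,Z)$, and
3. $H\cap X\neq\emptyset$.

We show that an effect is identifiable exactly when there is no barrier. Table 1 searches for one.

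**Table 1: Identification algorithm.**

| | |
|---|---|
| 1 | For each district $D$ of $Y^*$ |
| 2 | $\quad$ Set $H=V$ |
| 3 | $\quad$ Repeat until neither line 4 nor line 5 applies |
| 4 | $\qquad$ If some $S\in H\setminus D$ has no child in $H$, remove $S$ from $H$ |
| 5 | $\qquad$ Else, if some constraint $p(S\mid Z)>0$ has $S\in H\setminus D$ and $S$ is not connected to $D$ in $G(H,S,Z)$, remove $S$ from $H$ |
| 6 | $\quad$ If $H\cap X\ne\emptyset$, return UNIDENTIFIABLE |
| 7 | Return IDENTIFIABLE |

### 3.1 Sufficiency

Fix a district $D$. Let $V=H_0\supset H_1\supset\cdots$ be the successive values of $H$, where $H_t=H_{t-1}\setminus S_t$. Let $\Delta_t$ be the district of $H_t$ that contains $D$. Note that $\Delta_t\subseteq\Delta_{t-1}$.

An assignment $\omega$ to $V\cup U$ *satisfies* a node $A$ if $p(\omega_A|\omega_{Pa(A)})>0$. It is *possible* if it satisfies every node. The following lemma shows that the removed nodes can always be satisfied without disturbing $\Delta_t$ or its parents.

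**Lemma 2.** *In an admissible model, let $\omega$ satisfy every node in $U\cup H_t$. Then some possible assignment agrees with $\omega$ on $Fa(\Delta_t)$.*

*Proof.* If $\omega$ is not possible, let $S$ be its first unsatisfied node in the order $\prec$. Then $S=S_r$ for some $r\le t$. Put $H=H_{r-1}$. We modify $\omega$ so that $S$ becomes satisfied, no node in $U\cup H$ becomes unsatisfied, and nothing changes on $Fa(\Delta_t)$. Only $S_1,\dots,S_{r-1}$ can become unsatisfied in this step. So the sum of $2^j$ over the unsatisfied nodes $S_j$ decreases, and repeating the step proves the lemma.

Suppose that $S$ was removed in line 4. Then give $S$ any state that has positive probability given its parents. This has the required properties, because $S\notin H_t$ and $S$ has no child in $H$.

Suppose that $S$ was removed in line 5, by the constraint $p(S|Z)>0$. Let $K$ be the connected component of $S$ in $G(H,S,Z)$, so that $K\cap D=\emptyset$. This graph keeps all the edges from hidden nodes into $H$. Hence

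$$K\cap\Delta_{r-1}=\emptyset. \tag{3}$$

Moreover, $S$ is the last node of $K$. To prove this, assume that the last node is $B\succ S$. Then some edge of $G(H,S,Z)$ points into $B$, so $B\in H$ and $B$ has a parent outside $Dt(Z)$. Since $B\notin Z$, it follows that $B\notin Dt(Z)$. Line 4 did not apply and $B\notin D$, so $B$ has a child in $H$. That child is in $K$, which is a contradiction.

All the nodes before $S$ are satisfied, so $p(\omega_Z)>0$. By the constraint, some possible assignment $\eta$ agrees with $\omega$ on $Z\cup S$. It also agrees with $\omega$ on the nodes of $Dt(Z)$ that precede $S$, because both assignments satisfy these nodes. Let $\omega'$ equal $\eta$ on $K$ and $\omega$ elsewhere.

The hidden nodes remain satisfied. Consider $B\in H$. If an edge $A\to B$ has exactly one end in $K$, then $A\in Dt(Z)\cup S$ and $A\preceq S$, so $\omega_A=\eta_A$. Consequently, $\omega'$ equals $\eta$ on $Fa(B)$ if $B\in K$, and it equals $\omega$ on $Fa(B)$ otherwise. Together with (3), this gives the required properties. ∎

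**Lemma 3.** *Let two admissible models have the same $p(V)$. Then they agree on $Q[(\Delta_t)_{\preceq B}](v)$ for all $t$, all $B\in V$ and all $v$ with $p(v)>0$.*

*Proof.* We use induction on $t$. The case $t=0$ follows from (Q3), since each $Q[V_{\preceq A}]$ is a marginal of $p(V)$.

Assume the claim for $t$, and let $S=S_{t+1}$. If $S\notin\Delta_t$, then $\Delta_{t+1}=\Delta_t$ and we are done. Otherwise, $S$ was removed in line 4, by (3). So $S$ has no child in $H_t$. Since $\Delta_{t+1}$ is a district of $\Delta_t\setminus S$, it suffices by (Q3) to prove agreement on $Q[C\setminus S](v)$ for each $C=(\Delta_t)_{\preceq B}$. This is the induction hypothesis if $S\notin C$. If $S\in C$, then (Q2) gives

$$Q[C\setminus S](v)=\sum_s Q[C](v^s), \tag{4}$$

where $v^s$ is $v$ with the state of $S$ replaced by $s$.

Suppose that $Q[C](v^s)>0$ in one of the models. In that model,

$$Q[(H_t)_{\preceq B}](v^s)=Q[C](v^s)\;Q[(H_t\setminus\Delta_t)_{\preceq B}](v)>0,$$

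because the second factor does not involve $S$. Hence some assignment agrees with $v^s$ up to $B$ and satisfies $U\cup(H_t)_{\preceq B}$. Choose the states after $B$ one at a time so that those nodes are satisfied too. Lemma 2 now gives a configuration $w$ with $p(w)>0$ that agrees with $v^s$ on $Fa(C)\cap V$. In both models $Q[C](v^s)=Q[C](w)$, and they agree on the latter by the induction hypothesis.

Thus each term of (4) is either zero in both models or has the same positive value in both. ∎

**Theorem 4.** *If the algorithm in Table 1 returns IDENTIFIABLE, then the effect of $X$ on $Y$ is identifiable.*

*Proof.* Let $H_t$ be the final set for a district $D$. Every node of $H_t$ has a directed path to $D$ within $H_t$, and $H_t\cap X=\emptyset$. Hence $H_t\subseteq Y^*$ and $\Delta_t=D$.

Take two admissible models with the same $p(V)$. Suppose that $p(y^*|\hat x)>0$ in one of them, and let $v$ extend $(x,y^*)$. By (2), some assignment that extends $v$ satisfies $U\cup Y^*$ in that model. For each $D$, Lemma 2 gives a configuration $v^D$ with $p(v^D)>0$ that agrees with $v$ on $Fa(D)\cap V$. Therefore, in both models,

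$$p(y^*|\hat x)=\prod_D Q[D](v^D).$$

They agree on the right-hand side by Lemma 3. So they agree on $p(y^*|\hat x)$ for all $y^*$, and hence on $p(y|\hat x)$. ∎

These proofs also compute the effect from $p(V)$. To evaluate a term of (4), look for a configuration of positive probability that matches it on $Fa(C)\cap V$. If there is none, the term is zero. The product (2) is evaluated in the same way, and it is zero if some district has no matching configuration.

### 3.2 Necessity

We now turn a barrier into two models that disagree on the effect. The use of parities goes back to Shpitser and Pearl (2006). The additional difficulty here is to respect every positivity constraint although functional nodes have no noise of their own.

**Theorem 5.** *If some district $D$ of $Y^*$ has a barrier $H$, then the effect of $X$ on $Y$ is not identifiable.*

*Proof.* The state of each node is a tuple of *stored* bits, and all sums of bits are modulo 2. A *coin* is an independent bit that equals 1 with probability $1/3$.

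We create a *free bit* at a node $A$ as follows. If $A\notin F$, it is a new coin. If $A\in F$, we create and store a new free bit at each parent of $A$, and take the sum of these. These auxiliary bits are used for nothing else.

Note that if $A\notin Dt(Z)$, then there is a directed path to $A$ that avoids $Dt(Z)$ and whose only non-functional node is its first. The path may consist of $A$ alone. So we can *switch on* any free bit of $A$ by setting it and its auxiliary bits along this path to 1. This changes no bit in $Dt(Z)$.

We start by storing one free bit at every node, so that each has at least two states.

*Shares.* We build a multigraph $N$, whose edges we call shares. Each vertex of $N$ belongs to a node of $G$. Each share is requested by a vertex of some node and is held by a parent of that node. Process the nodes $A$ from last to first:

- If $A\in F\cap(H\setminus D)$, create one vertex for each share that $A$ holds, and attach the share to it.
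- Otherwise, create a single vertex, and attach to it all the shares that $A$ holds.
- Then, if $A\in H$, let each vertex of $A$ request one new share from each parent of $A$. The requesting vertex is one end of that share.

By condition 1, every node in $H\setminus D$ holds a share. So every node has a vertex.

Each share carries a bit. The *parity* of a vertex is the sum of the shares incident to it. A node $A$ generates the shares it holds as follows.

- If $A\in H\setminus D$, it stores them all and makes the parity of each of its vertices zero. If $A\in F$, this determines them from the parents. If $A\notin F$, all but one are coins. We call the shares of these nodes *tied bits*.
- If $A\in D$, they are new stored free bits.
- If $A\notin H$, all but one are new stored free bits. The remaining one is their sum, and it is not stored. So the vertex of $A$ has parity zero in every state of $A$.

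For $A\in D$, let $\pi_A$ be the parity of its vertex, and put $\pi=\sum_{A\in D}\pi_A$. Every share has two ends, so the parities of all the vertices sum to zero. Hence $\pi=0$ in the absence of interventions.

*Signals.* Take a spanning tree of $D$ in which adjacent nodes have a common hidden parent. For each edge of the tree, store a new fair bit at such a parent. For $A\in D$, let $\mu_A$ be the sum of the fair bits of the tree edges at $A$. Then $(\mu_A)_{A\in D}$ is uniform on the vectors with sum zero. Put $\mu_A=0$ for $A\notin D$.

For each $A\in Y^*\setminus Y$, choose a child $next(A)\in Y^*$. Every $A\in Y^*$ stores the signal

$$\sigma_A=\nu_A+\mu_A+\sum_{B:\,next(B)=A}\sigma_B, \tag{5}$$

where $\nu_A$ is a new free bit of $A$ that is not itself stored. This completes the first model. The second model differs only in that $\mu_A$ is replaced by $\mu_A+\pi_A$ for $A\in D$. In both models, every node in $F$ is a function of its parents.

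*The models have the same $p(V)$.* The vector $(\pi_A)_{A\in D}$ is a function of the coins and has sum zero. Given the coins, adding it to $(\mu_A)_{A\in D}$ therefore preserves the distribution of the latter. The fair bits are hidden and act only through this vector.

*The models are admissible.* It suffices to consider the first model. Fix a constraint $p(S|Z)>0$. Every bit is a linear function of the coins and the fair bits. So the assignments of positive probability to the nodes up to $S$ form a vector space over the field with two elements. It suffices to find, for each stored bit $\beta$ of $S$, a member of this space in which $\beta$ is 1 and all the other bits of $Z\cup S$ are 0.

If $\beta$ is a free bit, switch it on and leave all the other bits at 0. This is possible because $S\notin Dt(Z)$. If $\beta=\sigma_S$, do the same with $\nu_S$.

Now let $\beta$ be a tied bit, so that $S\in H\setminus D$. Call a share *usable* if it is held by a node outside $Dt(Z)\cup S$. We claim the following. Let $A\preceq S$, and suppose that $A$ or one of its parents is outside $Dt(Z)$. Then any two vertices of $A$ are joined by a path of usable shares.

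We prove the claim by induction along $\prec$. If $A$ has several vertices, then it is a functional node of $H$, and under either assumption it has a parent $B\notin Dt(Z)$. Note that $B\prec S$. Each vertex of $A$ is joined by a usable share to a vertex of $B$, and the induction hypothesis applies to $B$.

By condition 2, $G(H,S,Z)$ has a path from $S$ to $D$. Stop it at the first node that is in $D$ or after $S$. The claim applies to every earlier node on the path, since each is an end of an edge of $G(H,S,Z)$. Moreover, each edge of the path corresponds to at least one usable share. So $N$ has a path of usable shares from the end of $\beta$ at $S$ to a vertex of a node in $D$ or after $S$.

Set $\beta$ and the shares on this path to 1, and all the other shares to 0. The other end of $\beta$ belongs to a child of $S$. Hence every vertex of a node $A\preceq S$ with $A\notin D$ has parity zero. The shares held by nodes before $S$ and outside $H\setminus D$ can thus be realized by switching on free bits at nodes outside $Dt(Z)$. Leave all the remaining bits up to $S$ at 0. This is the required assignment.

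*The models disagree on the effect.* By condition 3, $X\cap H$ has a last node $X_0$, and $X_0\notin D$. Let $x$ set one tied bit of $X_0$ to 1, and all the other stored bits of $X$ to 0.

Under this intervention, $\pi$ equals the sum of the parities of the vertices of $X\cap H$. With positive probability, every bit before $X_0$ is 0, and then this sum is 1. Hence $E[(-1)^\pi]<1$.

Let $\nu=\sum_{A\in Y^*}\nu_A$. Summing (5) over $Y^*$ shows that $\sum_{A\in Y}\sigma_A$ equals $\nu$ in the first model and $\nu+\pi$ in the second. Under the intervention, $\nu$ is a sum of $k\geq0$ coins that are not used for the shares. So the expectation of $(-1)^{\sum_{A\in Y}\sigma_A}$ is $3^{-k}$ in the first model and $3^{-k}E[(-1)^\pi]$ in the second. These values differ. ∎

### 3.3 The Graphical Criterion

**Theorem 6.** *Under sequential constraints, the effect of $X$ on $Y$ is identifiable if and only if no district of $Y^*$ has a barrier. The algorithm in Table 1 decides this in polynomial time.*

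*Proof.* If the effect is identifiable, there is no barrier by Theorem 5. If there is no barrier, the algorithm returns IDENTIFIABLE, because a set $H$ that triggers line 6 is a barrier. If it returns IDENTIFIABLE, the effect is identifiable by Theorem 4. Finally, there are at most $|V|$ districts and $|V|$ removals per district. Each removal needs at most one connectivity test per constraint. ∎

For instance, consider the DAG (1), where $Y^*=\{A,B,Y\}$. For $D=\{A\}$ and $D=\{B\}$, line 4 removes $Y$ and both treatments. For $D=\{Y\}$, line 5 removes $X_2$. If $B$ is functional, then $Dt(A)=\{A,B\}$ and line 5 also removes $X_1$. Otherwise, the path $X_1\leftarrow B\to Y$ remains, and $\{X_1,Y\}$ is a barrier.

As a second example, consider $A\to B\to X\to Y$, with one hidden parent shared by $A$ and $X$ and another shared by $A$ and $Y$. The constraints $p(B|A)>0$ and $p(X)>0$ identify the effect, since the algorithm removes $B$, $A$ and $X$ in turn. The constraints $p(B)>0$ and $p(X|A,B)>0$ do not, since $V$ is then a barrier.

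When $F=\emptyset$ and the constraint is $p(V)>0$, condition 2 says that $H$ is a single district. Indeed, the last node of any district of $H$ that does not contain $D$ would violate it. So Theorem 6 contains the hedge criterion as a special case.

## 4 Identification under Arbitrary Constraints

We now allow a constraint to condition on descendants, and we show that identifiability becomes undecidable. Group word problems have been used before to prove that conditional independence implication is undecidable (Kühne and Yashfe, 2022; Li, 2023). Those reductions use variables that determine one another, which acyclic functional dependencies cannot state. We instead pair two chains of functions, in a way that recalls the fibre products of Mihailova (1958).

### 4.1 A Problem on Finite Groups

A *triple system* consists of symbols $1,\dots,n$ and triples of symbols $(a_i,b_i,c_i)$, $i=1,\dots,m$. We require that, for some symbol $o$, the triple $(j,j,o)$ is present for every symbol $j$. A *solution* in a group is a tuple $g_1,\dots,g_n$ of elements such that

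$$g_{a_i}g_{b_i}=g_{b_i}g_{a_i}=g_{c_i}\qquad(i=1,\dots,m). \tag{6}$$

The required triples imply that $g_o=\mathrm{id}$ and that $g_j^2=\mathrm{id}$ for all $j$.

**Lemma 7.** *It is undecidable whether a triple system has a solution with $g_1\ne\mathrm{id}$ in some finite group.*

*Proof.* The solution group of a linear system modulo 2 has one generator for each unknown and one further generator $J$. Its relations say that

- every generator squares to the identity,
- $J$ commutes with every generator,
- generators that occur in a common equation commute, and
- the product of the generators in an equation with right-hand side $b$ is $J^b$.

Slofstra (2019) proves that it is undecidable whether $J$ has a non-trivial image in some finite-dimensional unitary representation of this group. He states the result for perfect finite-dimensional strategies of linear system games, which is equivalent (Cleve and Mittal, 2014; Cleve et al., 2017). Finitely generated linear groups are residually finite (Malcev, 1940), and finite groups have faithful unitary representations. So it is undecidable whether $J$ has a non-trivial image in some finite group.

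Let the symbol 1 stand for $J$, and add $o$ and a symbol for each other generator. For each pair required to commute, add a symbol for its product and the corresponding triple. For each equation, add symbols and triples for its successive partial products, starting from $o$ and ending in $o$ or 1 according to the right-hand side. Finally, add all the triples $(j,j,o)$. A product of commuting elements of order at most two has order at most two. Hence the solutions of the triple system correspond exactly to the homomorphisms from the solution group. ∎

### 4.2 The Reduction

Given a triple system, let $G$ be the DAG in Table 2. All its nodes are observed. We abbreviate $L=L_{m+1}$ and $R=R_{n+1}$.

**Table 2: The DAG for a triple system.**

| Nodes | Parents | Functional |
|---|---|---|
| $E,K_1,K_2,L_1,R_1$ | none | no |
| $T_k$ for $k=1,2$ | $K_k,E$ | yes |
| $L_{i+1}$ for $1\le i\le m$ | $L_i,T_1,T_2$ | yes |
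| $R_{j+1}$ for $1\le j\le n$ | $R_j,E$ | yes |
| $M$ | $L,R$ | yes |
| $X$ | $E$ | no |
| $Y$ | $X,L,R_1,M$ | no |

For each triple, define the sets

$$Z_{i1}=\{K_1,T_2,L_i,R_{a_i}\},\quad Z_{i2}=\{T_1,K_2,L_i,R_{b_i}\},\quad Z_{i3}=\{K_1,K_2,L_i,R_{c_i}\}.$$

The constraints are

$$p(E,Z_{ik})>0\quad\text{and}\quad p(E\,|\,Z_{ik},M)>0\qquad\text{for all } i \text{ and } k, \tag{7}$$

$$p(T_1,T_2,L)>0,\qquad p(E,R)>0, \tag{8}$$

$$p(E,L,R_1)>0,\qquad p(X)>0. \tag{9}$$

**Lemma 8.** *If the triple system has a solution with $g_1\neq\mathrm{id}$ in a finite group $\Gamma$, then the effect of $X$ on $Y$ is not identifiable.*

*Proof.* Let $E$, $K_k$, $T_k$, $X$ and $Y$ be bits, and let the other nodes take values in $\Gamma$. Let the roots be uniform. Put $T_k=K_k+E$ modulo 2, and $X=E$.

Write $h_i=g_{a_i}^{T_1}g_{b_i}^{T_2}$, and let $h_{m+1}=g_{n+1}=\mathrm{id}$. Define

$$L_{i+1}=L_i\,h_i\,h_{i+1}^{-1},\qquad R_{j+1}=R_j\,g_j^E\,g_{j+1}^{-E},\qquad M=LR^{-1}.$$

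Then $L=L_ih_i$ and $R=R_jg_j^E$ for all $i$ and $j$. So

$$M=L_i\;g_{a_i}^{T_1}\,g_{b_i}^{T_2}\,g_j^{E}\;R_j^{-1}. \tag{10}$$

Given $E$, $K_1$ and $K_2$, each pair $(L_i,R_j)$ is uniform on $\Gamma^2$. Hence every set in an unconditional constraint is uniformly distributed.

Take $j=a_i$ in (10) and substitute $T_1=K_1+E$. By (6), $E$ cancels, so $M$ is a function of $Z_{i1}$. Likewise, $M$ is a function of $Z_{i2}$, by taking $j=b_i$ and substituting for $T_2$. It is a function of $Z_{i3}$, by taking $j=c_i$ and substituting for both. Since $E$ is independent of each $Z_{ik}$, the conditional constraints hold too.

In the first model, let $Y=0$. In the second, let $Y=1$ exactly when $M\ne L\,g_1^X R_1^{-1}$. We always have $M=L\,g_1^E R_1^{-1}$, so the models have the same observed distribution. Since $g_1\ne \mathrm{id}$, the value of $p(Y=1|\hat x)$ is $0$ in the first model and $p(E\neq x)=1/2$ in the second. ∎

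**Lemma 9.** *If every solution in a finite group has $g_1=\mathrm{id}$, then the effect of $X$ on $Y$ is identifiable, and*

$$p(y|\hat x)=\sum_{z:\,p(z)>0}p(y|x,z)\,p(z),\qquad Z=\{L,R_1,M\}. \tag{11}$$

*Proof.* Take an admissible model. By composing the functions of its functional nodes, we can write

$$T_k=\tau_k(K_k,E),\qquad L=\lambda_i(T_1,T_2,L_i),\qquad R=\rho_j(E,R_j),\qquad M=\psi(L,R).$$

By (8), all the maps $\lambda_i(t_1,t_2,\cdot)$ and $\rho_j(e,\cdot)$ are onto.

Fix any states $e,e'$ of $E$, and any states $\kappa_1,\kappa_2$ of $K_1,K_2$. Put $t_k=\tau_k(\kappa_k,e)$ and $t_k'=\tau_k(\kappa_k,e')$. Let $\Omega$ be the finite set of functions $\psi(l,\cdot)$, where $l$ ranges over the states of $L$. For $\varphi,\varphi'\in\Omega$, write $\varphi\to_j\varphi'$ if

$$\varphi(\rho_j(e,r))=\varphi'(\rho_j(e',r))\quad\text{for every state } r \text{ of } R_j.$$

Since $\rho_j(e,\cdot)$ and $\rho_j(e',\cdot)$ are onto, each of $\varphi$ and $\varphi'$ determines the other. So $\to_j$ is an injective partial map on $\Omega$.

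The node $M$ is a function of $E$ and $Z_{ik}$. By the first constraint in (7), every argument of this function has positive probability. By the second, its value does not depend on $E$. Write $\varphi_i(u_1,u_2,d)=\psi(\lambda_i(u_1,u_2,d),\cdot)$. The cases $k=1,2,3$ then give, for all states $u_1,u_2,d$ of $T_1,T_2,L_i$,

$$\begin{aligned}
\varphi_i(t_1,u_2,d)&\to_{a_i}\varphi_i(t_1',u_2,d),\\
\varphi_i(u_1,t_2,d)&\to_{b_i}\varphi_i(u_1,t_2',d),\\
\varphi_i(t_1,t_2,d)&\to_{c_i}\varphi_i(t_1',t_2',d).
\end{aligned}$$

As $d$ varies, $\varphi_i(t_1,t_2,d)$ ranges over all of $\Omega$. Every symbol occurs in a triple, so each $\to_j$ is defined everywhere. It is therefore a permutation $g_j$ of $\Omega$. Moreover, $g_{a_i}g_{b_i}$, $g_{b_i}g_{a_i}$ and $g_{c_i}$ all send $\varphi_i(t_1,t_2,d)$ to $\varphi_i(t_1',t_2',d)$. So these permutations solve (6) in a finite group, and $g_1=\mathrm{id}$ by assumption. That is,

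$$\psi(l,\rho_1(e,r))=\psi(l,\rho_1(e',r))\quad\text{for all } l \text{ and } r.$$

Since $e$ and $e'$ were arbitrary, $M$ is a function of $L$ and $R_1$. By (9), it follows that $p(e,z)>0$ for every $e$ and every $z$ with $p(z)>0$. Also by (9), each $x$ has $p(x|e)>0$ for some $e$. Thus $p(x,z)\ge p(x|e)\,p(e,z)>0$ whenever $p(z)>0$.

The parents of $Y$ are $X$ and $Z$, and $Z$ contains no descendant of $X$. So the effect is given by (11), in which every conditional probability is determined by $p(V)$. ∎

**Theorem 10.** *Identifiability under functional dependencies and positivity constraints is undecidable. This holds even for a single treatment and a single outcome in a DAG with no hidden nodes and at most four parents per node.*

*Proof.* The instance is computable from the triple system. By Lemmas 8 and 9, it is unidentifiable exactly when the system has a solution with $g_1\ne\mathrm{id}$ in a finite group. Lemma 7 completes the proof. ∎

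**Corollary 11.** *No calculus whose derivations are finite and mechanically checkable derives exactly the identifiable instances. Moreover, no computable function of the instance bounds the number of states needed to refute identifiability.*

*Proof.* For fixed state spaces, the existence of two admissible models that refute identifiability is a first-order statement about the real numbers. It is therefore decidable (Tarski, 1951), and so the unidentifiable instances can be enumerated. Either such a calculus or such a bound would then yield a decision procedure, contradicting Theorem 10. ∎

## 5 Conclusions

We have shown that causal effect identifiability under functional dependencies and positivity constraints is undecidable, even when the only candidate formula is adjustment for three observed variables. For sequential constraints, we have given a complete graphical criterion and a polynomial-time algorithm. They apply with hidden confounding, with functional treatments and outcomes, and with constraints that mention functional variables.

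Two questions remain open. Our reduction needs both functional variables and constraints that condition on descendants. Theorem 6 shows that some non-sequential constraint is indispensable, but we do not know whether the problem is decidable for arbitrary constraints when no variable is functional. We have also not extended the criterion to conditional effects $p(y|\hat x,w)$, where the conditioning event may have probability zero under the intervention.
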